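# De-anonymization of Adversarially Sanitized Random Graphs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficient de-anonymization algorithms are usually analyzed on random samples of a network. A publisher who expects an attack will instead rewrite the graph with the attack in mind. We let an unbounded adversary choose both input graphs after seeing an underlying power-law random graph of sufficiently large constant average degree. Our algorithm uses $n^{\varepsilon}$ random seeds and runs in time $\mathcal O(n^{1+\varepsilon})$. For almost every genuine edge that the two graphs share, it narrows the identity of both endpoints down to a constant number of candidates. This holds even if 99% of the true edges are deleted and 99% of the edges of both graphs are fabricated. The number of edges that it identifies outright is optimal in the worst case, even among algorithms of unlimited runtime. If the attacker's own graph is a random sample, almost every user with enough genuine published edges is identified with probability essentially at least the fraction of the user's published edges that are genuine. The proof rests on a strong form of rigidity: a sparse random graph cannot be matched to itself non-trivially, even when each vertex may have polynomially many images.

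**Keywords** Social networks · Graph matching · List decoding · Network privacy

## 1 Introduction

Suppose that a company wants to publish its social network and knows that deleting the names is not enough. Before the release it can remove the hubs, equalize the degrees, merge neighborhoods, or bury every real edge under a hundred invented ones. Can any such *sanitizer* stop an efficient attacker, if a noticeable part of the real edges is to survive?

The experiments of Narayanan and Shmatikov [19] suggest that it cannot. Bringmann, Friedrich and Krohmer [3] gave a rigorous attack for the case that the publisher does not resist. They match two independent subsamples of a power-law graph in quasilinear time, starting from $n^{\varepsilon}$ known pairs of vertices. They also note that the subsampling model limits what their experiments say about real instances. In this paper we remove the subsampling assumption, for both graphs.

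### 1.1 Model

As in [3], the real network $G$ is a Chung–Lu random graph on $V=[n]$ with power-law exponent $\beta>2$ and average degree $\Theta(\delta)$. Its edges are called *genuine*. An adversary sees $G$ and chooses two graphs on $V$, the attacker's graph $G_1$ and the published graph $G_2$. Absent users are represented by isolated vertices.

Afterwards, every vertex becomes a *seed* independently with probability $n^{\varepsilon-1}$. The algorithm receives randomly relabeled copies of $G_1$ and $G_2$ and the positions of the seeds in both. The *name* of a vertex of $G_2$ is the corresponding vertex of $G_1$. We write
$$F:=E(G)\cap E(G_1)\cap E(G_2),\qquad f:=|E(G_1)\setminus E(G)|$$
for the set of shared genuine edges and the number of false edges in the attacker's graph.

### 1.2 Theoretical Results

**Theorem 1** *Fix $\beta>2$ and $\varepsilon,\eta,M>0$. There are constants $k,\delta_0$ and an algorithm such that for $\delta_0\le\delta\le n^{o(1)}$, with high probability $G$ has the following property. For all graphs $G_1,G_2$ with at most $M\delta n$ edges each, the algorithm runs in time $\mathcal O(n^{1+\varepsilon})$, and with high probability over the seeds and its own coins:*

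*(a) It gives every vertex of $G_2$ a list of at most $k$ names. For all but $\eta\delta n$ edges of $F$, both endpoints have their true name in their list.*

*(b) It proposes at most one pair of names for the endpoints of each edge of $G_2$. The number of edges of $F$ for which both names are correct is at least*
$$\frac{|F|^2}{|F|+f}-\eta\delta n .$$

We read the fraction as $0$ if $F$ is empty. Note that false edges in the published graph do not enter the bound. If the attacker's own edges are genuine, almost all of $F$ is named correctly.

Our second result keeps the attacker of [3] and gives a guarantee for individual users. Let $d(x)$ be the degree of $x$ in $G_2$, and let $g(x)$ be the number of genuine edges at $x$ in $G_2$.

**Theorem 2** *Fix $\beta>2$, $\varepsilon,\eta>0$ and $\rho,\sigma\in(0,1]$, and let $\delta_0\le\delta\le n^{o(1)}$ for a sufficiently large constant $\delta_0$. Let $G_2$ be produced from $G$ by an arbitrary randomized sanitizer. Independently, let $G_1$ arise from $G$ by keeping each vertex with probability $\sigma$ and each edge between kept vertices with probability $\rho$. In time $\mathcal O(n^{1+\varepsilon}+|E(G_2)|)$ one can compute a distribution $q_x$ on names for every vertex $x$ of $G_2$ such that, with high probability, all but $\eta n$ of the kept users with $g(x)\ge\eta\delta$ satisfy*
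$$q_x(\text{true name of }x)\ \ge\ \frac{g(x)}{d(x)}-\eta .$$

The algorithm does not need to know the sanitizer. We show in Sect. 7 that the main terms in Theorems 1(b) and 2 cannot be improved, whatever the runtime.

Unlike the algorithm of [3], ours may err on a small fraction of the users. Some errors are unavoidable here, since a sanitizer can simply exchange two users. The constant $\delta_0$ is large, and we have not tried to optimize it.

### 1.3 Seeds

The seeds have to be unknown to the adversary, who could otherwise isolate them. This rules out the high-degree seeds of [3].

It is unlikely that seeds can be dispensed with. The adversary can thin $G$ to an Erdős–Rényi graph and present two independent subsamples of it. A seedless polynomial-time version of Theorem 1 would therefore partially align sparse Erdős–Rényi graphs of arbitrarily small constant correlation. This is believed to be impossible; see [10, 11] for evidence.

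### 1.4 Algorithm Description

The algorithm has three phases. The *hashing phase* hashes every vertex by a few seeds in a large ball around it. This leaves a polynomial number of candidates per vertex.

The main difficulty is to get from there to a constant number. In the *matching phase* we keep a probability distribution on every list, and we try to match the two graphs fractionally using only candidates of small probability.

- If there is no large fractional matching, then the bottlenecks are concentrated on the true names, and we increase their weights.
- If there is a large one, then composing it with its inverse matches $G_1$ to itself in a many-valued way. We prove that genuine edges cannot support such a self-matching. So the fractional matching points to false edges, which we delete.

Finally, the *naming phase* turns the lists into guesses.

### 1.5 Applications

Theorem 2 applies to every sanitizer, for example to random rewiring and to degree anonymization [16]. For almost every user with $g(x)\geq\eta\delta$ and $g(x)/d(x)>1/2+\eta$ who appears in $G_1$, the most likely name is the true one.

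Real networks are clustered, while Chung–Lu graphs are not. Theorem 1(a) applies unchanged if the real network consists of $G$ together with $\mathcal O(\delta n)$ arbitrary further edges, such as triadic closures or local communities. Moreover, its proof makes little use of the power law. Theorem 3 in Sect. 5 covers all sparse models with independent edges of polynomially small probability.

### 1.6 Related Work

Seeded matching of scale-free graphs was analyzed in [3, 7, 14]. Yu, Xu and Lin [22] match a constant fraction of a power-law graph from polylogarithmically many seeds. Mossel and Xu [18] match sparse Erdős–Rényi graphs from $n^{\varepsilon}$ seeds by inspecting large neighborhoods. Without seeds, efficient algorithms for sparse Erdős–Rényi graphs are known when the squared correlation exceeds Otter's constant [11, 17], recently in almost quadratic time [6]. All these results assume random noise.

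Less is known about adversarial noise. Ameen and Hajek [1] analyze exponential-time estimators under node corruptions and ask about efficient ones. Li [15] gives a seedless polynomial-time algorithm for dense Gaussian instances in which a principal submatrix on $o(n/\log^{20}n)$ vertices is corrupted. Robust isomorphism of worst-case sparse graphs is hard under Feige's hypothesis [20]. We know of no earlier efficient algorithm with few seeds for the regime in which most edges are adversarial.

It is known that no permutation moving many vertices comes close to preserving a random graph [12, 20]. Vassaux [21] bases information-theoretic alignment results on this fact, and our Lemma 5 is a variant of it. Our Lemma 4 concerns many-valued maps, of which there are too many for the usual union bound.

We borrow several general ideas. The hashing phase combines the large neighborhoods of [18] with min-hashing [4], which was applied to de-anonymization in [3]. The matching phase uses multiplicative weights [2], filtering as in robust statistics [9], and the quadratic argument behind the Johnson bound. The proof of Lemma 4 is in the spirit of the container method [13]. Returning a list when most of the data is adversarial is familiar from coding theory and from [5].

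### 1.7 Organization

Section 2 fixes the models and the notation. Section 3 proves the rigidity properties. Sections 4, 5 and 6 treat the three phases of the algorithm, and Sect. 7 contains the lower bound.

## 2 Preliminaries

An event holds *with high probability* (w.h.p.) if it has probability $1-o(1)$ as $n\to\infty$. Constants never depend on $n$ or on the degree parameters $\delta,\Delta$. Arithmetic operations on reals have unit cost. We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$.

### 2.1 Graph Model

Vertex $i$ has weight $w_i=\delta(n/i)^{1/(\beta-1)}$, and $W=\sum_i w_i$. The graph $G$ contains each edge $uv$ independently with probability $\min\{w_uw_v/W,1\}$. Put $b=(\beta-1)/(\beta-2)$. Comparison with an integral gives
$$\sum_{v\in X}w_v\le b\delta n\,(|X|/n)^{1/b}\qquad\text{for all }X\subseteq V. \tag{1}$$
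In particular, $\delta n\le W\le b\delta n$.

**Lemma 1** *For every $\xi\in(0,1)$ there is $\xi'>0$ such that for $\delta\ge 6/\xi$, w.h.p.:*

1. *$G$ has at most $b\delta n$ edges and maximum degree $o(\delta n)$.*
2. *Every set of at most $\xi'n$ vertices is incident with at most $\xi\delta n$ edges.*
3. *The vertices of weight above $\delta\log n$ are incident with $o(\delta n)$ edges.*

*Proof* The expected degree of $v$ is at most $w_v\le \delta n^{1/(\beta-1)}$, and the expected number of edges is at most $W/2$. So the first claim follows from the Chernoff bound. For the second, take $\xi'=(\xi/2b)^b$. By (1), a fixed set fails with probability at most $e^{-\xi\delta n/6}\le e^{-n}$, and there are at most $2^n$ sets. The third claim follows from (1) and Markov's inequality, since it concerns a fixed set of $o(n)$ vertices. □

### 2.2 De-anonymization

We describe the algorithms in terms of the true labels. The analysis holds however arbitrary choices are made, so this loses nothing. A *pair* $(x,u)$ stands for the guess that $x$ has name $u$, and the *true pairs* are those of the form $(x,x)$. Let $P\subseteq V\times V$.

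- The *list* of $x$ is $P_x=\{u:(x,u)\in P\}$.
- The *width* of $P$ is the largest number of its pairs that have the same first coordinate or the same second coordinate.
- $P$ *covers* an edge $xy$ if $(x,x),(y,y)\in P$.
- For graphs $A$ and $B$, an *$(A,B)$-link* of $P$ is a set $\{(x,u),(y,v)\}\subseteq P$ with $uv\in A$ and $xy\in B$. It lies *over* the edge $uv$ of $A$ and over the edge $xy$ of $B$.

We write $\mathrm{Ball}_A(u,t)$ for the set of vertices within distance $t$ of $u$ in $A$. The graph $A_{\le\Delta}$ arises from $A$ by deleting all edges at vertices of degree above $\Delta$.

### 2.3 The Bounded-Degree Model

Most of the work is done in the following setting. Fix constants $a,\alpha\in(0,1)$ and $0<\varepsilon\le a/50$. Let $\Delta_0\le\Delta\le n^{o(1)}$, where $\Delta_0$ is sufficiently large in terms of these constants. Let $\Gamma$ be a random graph on $V$ with independent edges, whose probabilities satisfy
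$$p_{uv}\le n^{-a}\quad\text{and}\quad\sum_v p_{uv}\le\Delta. \tag{2}$$
Put $R=\Gamma_{\le\Delta}$. The input consists of two arbitrary graphs $A,B$ of maximum degree at most $\Delta$, and every vertex is a seed with probability $n^{\varepsilon-a}$. The goal is to cover most edges of $H:=A\cap B\cap R$.

Call a vertex set *small* if its size is at most $n^{a-\varepsilon/4}$, and put $C=\lceil 8/\varepsilon\rceil$.

**Lemma 2** *W.h.p., every small set $X$ spans at most $C|X|$ edges of $\Gamma$.*

*Proof* The failure probability is at most
$$\sum_{1\le s\le n^{a-\varepsilon/4}} n^s\binom{s^2}{Cs}n^{-aCs}\le\sum_{s\ge1}\big(n^{1-\varepsilon C/4}\big)^s=o(1).\qquad□$$

We use this as follows. Suppose that $X_0\subseteq\dots\subseteq X_j$ are nonempty small sets and that each vertex of $X_i$ has at least $D$ $\Gamma$-neighbors in $X_{i+1}$. Then $X_{i+1}$ spans at least $D|X_i|/2$ edges, and therefore
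$$|X_j|\ge (D/2C)^j. \tag{3}$$

## 3 Rigidity of Random Graphs

Put $\kappa=\varepsilon/20$. Let $t$ be the largest integer with $\Lambda:=(\Delta+1)^t\le n^{a-\varepsilon/2}$, so that $\Lambda=n^{a-\varepsilon/2-o(1)}$. Balls of radius $t$ in $A$, $B$ and $R$ have at most $\Lambda$ vertices. Since $t\le\log n/\log\Delta_0$, for any constants $\lambda>1$ and $c>0$ we may assume
$$\lambda^t<n^{c}. \tag{4}$$

Our first lemma says that no set resembles many balls of $R$.

**Lemma 3** *Assume the conclusion of Lemma 2. For every set $X$ with $|X|\le\Lambda$, fewer than $n^{3\kappa}$ vertices $x$ satisfy $|\mathrm{Ball}_R(x,t)\cap X|\ge\Lambda n^{-\kappa}$.*

*Proof* Suppose that $Y$ is a set of $\lceil n^{3\kappa}\rceil$ such vertices. The union $Z$ of their balls is small, because $3\kappa<\varepsilon/4$. So every subgraph of $R[Z]$ has a vertex of degree at most $2C$, and $R[Z]$ has an orientation with out-degrees at most $2C$.

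The adjacency matrix $\mathbf O$ of this orientation has row sums at most $2C$ and column sums at most $\Delta$. Hence $\|\mathbf O\|\le\sqrt{2C\Delta}$ and $\|\mathbf I+\mathbf O+\mathbf O^{\top}\|^2\le16C(\Delta+1)$. It follows that
$$|Y|\,\Lambda n^{-\kappa}\le \mathbf 1_Y^{\top}(\mathbf I+\mathbf O+\mathbf O^{\top})^t\,\mathbf 1_{X\cap Z}\le(16C)^{t/2}\Lambda^{1/2}\sqrt{|Y|\Lambda}.$$
By (4), this gives $|Y|\le(16C)^tn^{2\kappa}<n^{3\kappa}$, a contradiction. □

We come to the central notion. A *self-correspondence of degree $D$* is a nonempty set $K$ of pairs $(u,u')$ with $u\ne u'$ that has the following property. Every $(u,u')\in K$ has at least $D$ *partners* $(v_i,v_i')\in K$, where the $v_i$ are distinct $R$-neighbors of $u$ and the $v_i'$ are distinct $R$-neighbors of $u'$.

**Lemma 4** *Fix $\theta>0$ and let $\Delta_0$ be sufficiently large. W.h.p., there is no self-correspondence of degree $\theta\Delta$ and width at most $n^{\varepsilon}$.*

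*Proof* Call an outcome $\Gamma$ *bad* if it satisfies the conclusion of Lemma 2 and has such a self-correspondence $K$. We delete some edges from a bad graph and show that the remaining graph predicts them too well.

*Deleting edges.* A *quadruple* consists of two pairs $(u,u'),(v,v')$ on four distinct vertices, and its edges are $uv$ and $u'v'$. Take a maximal vertex-disjoint family $\mathcal M$ of quadruples that have both pairs in $K$ and both edges in $R$. Let $m=|\mathcal M|$.

At most $8mn^{\varepsilon}$ pairs of $K$ contain a vertex used by $\mathcal M$. Any other pair $(u,u')\in K$ forms a quadruple with one of its partners, since at most two partners have $v_i=u'$ or $v_i'=u$. By maximality, that partner contains a used vertex. As a pair is a partner of at most $\Delta^2$ pairs,
$$|K|\le16\Delta^2n^{\varepsilon}m. \tag{5}$$
In particular $m\geq 1$. Let $\Gamma'$ be $\Gamma$ without the $2m$ edges of $\mathcal M$. The graph $R'=\Gamma'_{\le\Delta}$ contains all other edges of $R$.

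*Locating $K$ from few pairs.* Join two pairs of $K$ if their first coordinates are adjacent in $R'$ and so are their second coordinates. The deleted edges form a matching, so each pair is joined to at least $\theta\Delta-2$ of its partners.

Let $\ell$ be the largest integer with $(\Delta+1)^{\ell}\le n^{3\varepsilon}$. Apply (3) to the sets of first coordinates of the balls around a pair of $K$. It shows that every ball of radius $\ell$ in $K$ contains at least
$$\Big(\frac{\theta\Delta-2}{2C}\Big)^{\ell}\ge(\Delta+1)^{\ell/2}\ge n^{3\varepsilon/2-o(1)}$$
pairs. Choose a maximal set $S\subseteq K$ whose balls of radius $\ell$ are disjoint. By (5), we have $1\le|S|\le mn^{-\varepsilon/3}$. Every pair of $K$ is within distance $2\ell$ of $S$, so
$$K\subseteq\mathcal C(\Gamma',S):=\bigcup_{(z,z')\in S}\mathrm{Ball}_{R'}(z,2\ell)\times\mathrm{Ball}_{R'}(z',2\ell).$$

*Counting.* Now fix $m$, an arbitrary graph $\Gamma'$, and an arbitrary set $S$ of width at most $n^{\varepsilon}$ with $1\le|S|\le mn^{-\varepsilon/3}$. There are at most $n^{2mn^{-\varepsilon/3}}\le2^m$ choices of $S$.

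The balls in the last display have at most $n^{6\varepsilon}$ vertices. So $\mathcal C=\mathcal C(\Gamma',S)$ has size at most $mn^{12\varepsilon}$ and width at most $n^{13\varepsilon}$. Choosing first $(u,u')$, then $v$, and then $v'$, we obtain from (2) that
$$\sum_{(u,u'),(v,v')\in\mathcal C}p_{uv}\,p_{u'v'}\le mn^{12\varepsilon}\cdot\Delta\cdot n^{13\varepsilon}\cdot n^{-a}\le m\Delta n^{-a/2}.$$
A bad graph $\Gamma$ is determined by $\Gamma'$ and the unordered family $\mathcal M$. Its probability is $\Pr[\Gamma']\prod_e p_e/(1-p_e)\le\Pr[\Gamma']\prod_e2p_e$, where $e$ ranges over the edges of $\mathcal M$. Therefore
$$\Pr[\Gamma\text{ is bad}]\le\sum_{m\ge1}\sum_{\Gamma'}\Pr[\Gamma']\;2^m\,\frac{(4m\Delta n^{-a/2})^m}{m!}\le\sum_{m\ge1}\big(8e\Delta n^{-a/2}\big)^m=o(1).\qquad□$$

For the naming phase we need a simpler fact about the Chung–Lu graph $G$. For a set $P$ of pairs and $x\neq y$, let $m_P(xy)$ be the number of $(u,v)\in P_x\times P_y$ with $uv\in G$. Call $xy$ *ambiguous* if $m_P(xy)\ge2$. Let $\mathrm{amb}(P)$ be the sum of $m_P(xy)$ over all ambiguous $xy$.

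**Lemma 5** *Fix $k$ and $\xi>0$, and let $\delta_0\le\delta\le n^{o(1)}$ with $\delta_0$ sufficiently large. W.h.p., every $P$ of width at most $k$ satisfies $\mathrm{amb}(P)\le\xi\delta n$.*

*Proof* Let $\tau,\tau'$ be partial injections on $V$. Call $(u,v)$ *conserved* if $uv$ and $\tau(u)\tau'(v)$ are edges of $G$ and $(\tau(u),\tau'(v))\ne(u,v)$. Each edge plays one of these two roles for at most four $(u,v)$. We claim that w.h.p., for all $\tau,\tau'$, at most $22n+o(\delta n)$ pairs are conserved.

By Lemma 1(3), only $o(\delta n)$ conserved pairs involve a vertex of weight above $\delta\log n$. For at most $n$ of them the two edges coincide, since this forces $v=\tau(u)$. If $21n$ others remain, we can greedily select $3n$ of them whose $6n$ edges are distinct. Each of these edges has probability at most $\delta\log^2n/n=n^{-1+o(1)}$. So the claim fails with probability at most
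$$o(1)+(n+1)^{2n}\binom{n^2}{3n}n^{-(6-o(1))n}=o(1).$$

By König's edge-coloring theorem, $P$ is a union of $k$ partial injections $\pi_1,\dots,\pi_k$. Let $xy$ be ambiguous. For each $(\pi_i(x),\pi_j(y))$ counted by $m_P(xy)$ there is a different counted pair $(\pi_{i'}(x),\pi_{j'}(y))$. So the former is conserved for $\tau=\pi_{i'}\pi_i^{-1}$ and $\tau'=\pi_{j'}\pi_j^{-1}$, and together with $i,j$ it determines $x,y$. Hence $\mathrm{amb}(P)\le k^4(22n+o(\delta n))\le\xi\delta n$. □

## 4 Hashing Phase

In this section and the next, we put $\gamma=\alpha^4$ and $L=n^{6\kappa}$. We fix an outcome $\Gamma$ that satisfies the conclusions of Lemma 2 and of Lemma 4 with $\theta=\gamma/2$. Nothing else about $\Gamma$ is used, so $A$ and $B$ may depend on it in any way.

Let $r=\lceil2/\kappa\rceil$ and $J=\lceil n^{\kappa}\rceil$. A *sample* contains each vertex independently with probability $1/\Lambda$. We need $Jr$ independent samples that consist of seeds. A vertex lies in their union with probability at most $Jr/\Lambda\le n^{\varepsilon-a}$. So we can generate them by thinning the seeds to this probability, and then drawing the memberships of each remaining seed conditioned on there being at least one. We also fix an order of the seeds.

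**Algorithm 1** Long lists by hashing

1. Start with empty lists, and repeat the following $J$ times.
   - Take $r$ fresh samples $Z_1,\dots,Z_r$.
   - The *key* of $u$ in $A$ is $(z_1,\dots,z_r)$, where $z_i$ is the first element of $Z_i\cap\mathrm{Ball}_A(u,t)$. It is undefined if one of these sets is empty. Define keys in $B$ likewise.
   - For each $x$ that has a key in $B$, consider the vertices with the same key in $A$. If there are at most $n^{4\kappa}$ of them, add them to the list of $x$.
2. Remove every name that occurs in more than $L$ lists. Return the resulting set $P^0$ of pairs.

The keys can be computed by $t$ rounds of passing minima along edges. So the runtime is at most $n^{1+5\kappa+o(1)}$.

**Lemma 6** *The set $P^0$ has width at most $L$, and w.h.p. it covers all but $(\alpha+o(1))\Delta n$ edges of $H$.*

*Proof* Each list has at most $2n^{5\kappa}$ entries. This gives the width bound and shows that step 2 removes at most $2n^{1-\kappa}$ names.

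Repeatedly delete vertices of degree below $\alpha\Delta$ from $H$. This loses at most $\alpha\Delta n$ edges. By (3), every remaining vertex $x$ satisfies
$$|\mathrm{Ball}_H(x,t)|\ge(\alpha\Delta/2C)^t\ge\Lambda(\alpha/4C)^t .$$
Say that $u$ *shadows* $x$ if $|\mathrm{Ball}_R(x,t)\cap\mathrm{Ball}_A(u,t)|\ge\Lambda n^{-\kappa}$. By Lemma 3, each $u$ shadows fewer than $n^{3\kappa}$ vertices. So all but $n^{1-\kappa}$ vertices have at most $n^{4\kappa}$ shadows. It suffices to show that w.h.p. every remaining $x$ with this property enters its own list in step 1.

Consider one repetition. Let $\mathcal E$ be the event that each $Z_i$ has exactly one element in $\mathrm{Ball}_A(x,t)\cup\mathrm{Ball}_B(x,t)$, and that this element lies in $\mathrm{Ball}_H(x,t)$. Since $(1-1/\Lambda)^{2\Lambda}\ge1/16$, we obtain from (4) that
$$\Pr[\mathcal E]\ge\big((\alpha/4C)^t/16\big)^r\ge n^{-\kappa/2}.$$
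On $\mathcal E$, the vertex $x$ has the same key in $A$ and $B$, and its entries lie in $\mathrm{Ball}_R(x,t)$. A vertex $u$ can have this key in $A$ only if every $Z_i$ meets $\mathrm{Ball}_R(x,t)\cap\mathrm{Ball}_A(u,t)$. If $u$ does not shadow $x$, this has probability at most $n^{-\kappa r}\le n^{-2}$.

So $x$ enters its own list with probability at least $n^{-\kappa/2}-1/n$ in each repetition. All $J$ repetitions fail with probability at most $\exp(-n^{\kappa/2}/2)$, and a union bound over $x$ finishes the proof. □

## 5 Matching Phase

We now shorten the lists to constant length. This phase is deterministic and does not use the seeds. All links are $(A,B)$-links of $P^0$.

### 5.1 The Packing Test

Let $\mu(x,\cdot)$ be a probability distribution on each nonempty list $P^0_x$. A pair $(x,u)\in P^0$ is *light* if $\mu(x,u)\le\gamma$, and *heavy* otherwise. We introduce the following capacities.

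- A light pair $(x,u)$ has a *$B$-slot* for each $B$-neighbor of $x$ and an *$A$-slot* for each $A$-neighbor of $u$. Each of these slots has capacity $\mu(x,u)$.
- Each edge of $A$ has capacity $1$.

A link $\{(x,u),(y,v)\}$ between light pairs uses the $B$-slot $y$ and the $A$-slot $v$ of $(x,u)$, the $B$-slot $x$ and the $A$-slot $u$ of $(y,v)$, and the edge $uv$ of $A$. A *packing* $\varphi$ assigns nonnegative values to these links and respects all capacities. We write $|\varphi|$ for its total value.

**Lemma 7** *In every packing, the links $\{(x,u),(y,v)\}$ with $uv\in R$ have total value less than $\alpha^2\Delta n$.*

*Proof* Suppose not. Set $\varphi$ to zero on all other links, and set $\mu$ to zero outside the light pairs. For an ordered edge $(x,y)$ of $B$, write $\varphi_{xy}(u,v)$ for the value of the link $\{(x,u),(y,v)\}$, or $0$ if there is no such link. Define
$$\nu(u,u')=\sum_x\mu(x,u)\mu(x,u'),\qquad \psi\big((u,u'),(v,v')\big)=\sum_{(x,y)}\varphi_{xy}(u,v)\,\varphi_{xy}(u',v').$$
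Then $\sum_{u,u'}\nu(u,u')\le n$ and $\sum_u\nu(u,u)\le\gamma n$.

We view $\psi$ as a symmetric matrix indexed by pairs. There are at most $\Delta n$ ordered edges $(x,y)$. By the Cauchy–Schwarz inequality, the entries of $\psi$ sum to
$$\sum_{(x,y)}\Big(\sum_{u,v}\varphi_{xy}(u,v)\Big)^2\ge\frac{(2\alpha^2\Delta n)^2}{\Delta n}=4\gamma\Delta n .$$
The $B$-slots give $\sum_{v'}\varphi_{xy}(u',v')\le\mu(x,u')$, and the $A$-slots give $\sum_y\varphi_{xy}(u,v)\le\mu(x,u)$. Combining these bounds, and then exchanging the two coordinates, we get
$$\sum_{v'}\psi\big((u,u'),(v,v')\big)\le\nu(u,u')\ \text{ for all }v,\qquad\sum_{v}\psi\big((u,u'),(v,v')\big)\le\nu(u,u')\ \text{ for all }v'. \tag{6}$$
In particular, row $(u,u')$ sums to at most $\Delta\nu(u,u')$.

Delete the rows and columns of all pairs with $u=u'$ or $\nu(u,u')=0$. This removes at most $2\gamma\Delta n$ from the total. Then, as long as some remaining row $(u,u')$ sums to less than $\frac{\gamma}{2}\Delta\nu(u,u')$, delete it together with its column. This removes at most $\gamma\Delta n$ more. So a nonempty set $K$ of pairs is left.

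Let $(u,u')\in K$. Consider the bipartite graph between the $R$-neighbors of $u$ and those of $u'$ whose edges are the pairs of $K$. By (6), row $(u,u')$ divided by $\nu(u,u')$ is a fractional matching in this graph, and its value is at least $\gamma\Delta/2$. Since the graph is bipartite, it has a matching at least as large.

Thus $K$ is a self-correspondence of degree $\gamma\Delta/2$. The two coordinates of any of its pairs occur in a common list of $P^0$, so its width is at most $L^2\le n^{\varepsilon}$. This contradicts Lemma 4. □

### 5.2 The Algorithm

A *greedy packing* processes the links between light pairs in any order and gives each the largest value that is still possible. Afterwards each of these links uses a full slot or a full edge. The *load* of a light pair is its number of full slots, which is at most $2\Delta$. Heavy pairs have load $0$. As every link uses four slots,
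$$\sum_{(x,u)}\mu(x,u)\,\mathrm{load}(x,u)\le4|\varphi|. \tag{7}$$
Put $T=\lceil4\ln n/\alpha\rceil$, $k_0=\lceil10C/(\gamma\alpha^2)\rceil$ and $k=\lceil(k_0+4/\gamma)/\alpha\rceil$.

**Algorithm 2** Short lists by packing

1. Give every pair of $P^0$ weight $1$, and every edge of $A$ damage $0$.
2. Repeat the following until $T$ learning rounds have taken place. Normalize the weights within each list to obtain $\mu$, and compute a greedy packing $\varphi$.
   - *Cleaning round,* if $|\varphi|>\alpha\Delta n$: increase the damage of each edge of $A$ by the value of the links over it. Delete the edges of damage at least $1$ from $A$.
   - *Learning round,* otherwise: multiply the weight of each pair $(x,u)$ by $1+\mathrm{load}(x,u)/(2\Delta)$.
3. Let $Q$ be the set of pairs that were heavy in at least $T/4$ learning rounds.
4. For each $x$ in turn, let $X$ be the union of the lists $Q_y$ over the $B$-neighbors $y$ of $x$. Call a vertex *supported* if it currently has at least $\alpha\Delta$ $A$-neighbors in $X$.
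   - While there are at least $k_0$ supported vertices, pick $k_0$ of them and delete all edges of $A$ between them and $X$.
   - Let $P_x$ consist of $Q_x$ and the vertices that are still supported.
5. Remove every name that occurs in more than $k$ lists, and return $P$.

In each round a list has fewer than $1/\gamma$ heavy pairs. Hence $|Q_x|\le4/\gamma$ and $|P_x|\le k_0+4/\gamma$. So $P$ has width at most $k$, and step 5 removes at most $\alpha n$ names.

### 5.3 Quality Analysis

We show that few edges of $H$ are deleted, that $Q$ finds one endpoint of most edges of $H$, and that step 4 finds the other endpoint.

*First step.* The damage of an edge never exceeds $2$, so the total damage is at most $\Delta n$. Hence there are at most $1/\alpha$ cleaning rounds. By Lemma 7, each of them adds less than $\alpha^2\Delta n$ to the damage of the edges of $R$. So step 2 deletes at most $\alpha\Delta n$ edges of $R$.

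Each deletion in step 4 removes at least $k_0\alpha\Delta/2\ge5C\Delta/(\gamma\alpha)$ edges. They lie in a set of at most $k_0+4\Delta/\gamma\le5\Delta/\gamma$ vertices. By Lemma 2, at most an $\alpha$-fraction of them belongs to $R$. So step 4 deletes at most $\alpha\Delta n/2$ edges of $R$.

*Second step.* Let $H'$ consist of the edges of $H$ that are covered by $P^0$ and never deleted. We index the learning rounds by $i$. Let $e_i$ be the number of edges $xy\in H'$ for which $(x,x)$ and $(y,y)$ are both light in round $i$.

For each such edge, the link $\{(x,x),(y,y)\}$ uses a full slot or a full edge. These links use pairwise different slots and edges. Since at most $|\varphi|\le\alpha\Delta n$ edges are full,
$$e_i\le\alpha\Delta n+\sum_x\mathrm{load}_i(x,x), \tag{8}$$
where $x$ ranges over the vertices with $(x,x)\in P^0$.

For such an $x$, the final weight of $(x,x)$ is at most the final weight of the whole list. The latter starts at no more than $n$, and round $i$ multiplies it by $1+\sum_u\mu_i(x,u)\,\mathrm{load}_i(x,u)/(2\Delta)$. Using $z/2\le\ln(1+z)\le z$ for $z\in[0,1]$, we obtain
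$$\frac1{4\Delta}\sum_i\mathrm{load}_i(x,x)\le\ln n+\frac1{2\Delta}\sum_i\sum_u\mu_i(x,u)\,\mathrm{load}_i(x,u).$$
Summing over $x$ and applying (7) gives
$$\sum_i\sum_x\mathrm{load}_i(x,x)\le4\Delta n\ln n+8T\alpha\Delta n\le9T\alpha\Delta n .$$
By (8), we have $\sum_ie_i\le10T\alpha\Delta n$. An edge $xy\in H'$ with $(x,x),(y,y)\notin Q$ is counted in more than $T/2$ rounds. So there are at most $20\alpha\Delta n$ such edges.

*Third step.* Suppose that $x\notin P_x$ after step 4. Then $x$ was not supported when its list was formed. Every edge $xy\in H'$ with $(y,y)\in Q$ gives $x$ an $A$-neighbor in $X$, so $x$ has fewer than $\alpha\Delta$ such edges. This accounts for at most $\alpha\Delta n$ uncovered edges in total. Step 5 loses at most $\alpha\Delta n$ more.

Together with Lemma 6, the losses add up to less than $25\alpha\Delta n$. There are $\mathcal O(\log n)$ rounds and at most $nL\Delta^2$ links, and step 4 takes time $n^{o(1)}$ per vertex. So the runtime is at most $n^{1+6\kappa+o(1)}$. We have proved the following.

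**Theorem 3** *In the model of Sect. 2.3, w.h.p. $\Gamma$ has the following property. For all graphs $A,B$ of maximum degree at most $\Delta$, Algorithms 1 and 2 run in time $\mathcal O(n^{1+\varepsilon})$ and return a set of width $\mathcal O(\varepsilon^{-1}\alpha^{-7})$ that w.h.p. covers all but $25\alpha\Delta n$ edges of $A\cap B\cap\Gamma_{\le\Delta}$.*

### 5.4 Power-Law Graphs

*Proof of Theorem 1(a)* We may assume $\varepsilon\le1/50$ and $\eta<1$. Take $\xi'$ from Lemma 1 with $\xi=\eta/2$, and put $\Delta=\lceil(3b+4M)\delta/\xi'\rceil$. At most $(3b+4M)\delta n/\Delta\le\xi'n$ vertices have weight above $\Delta$ or have degree above $\Delta$ in one of $G,G_1,G_2$. They are incident with at most $\eta\delta n/2$ edges of $G$.

Let $\Gamma$ be $G$ without the edges at vertices of weight above $\Delta$. It satisfies (2) with $a=1-\varepsilon/2$. All other edges of $F$ lie in $A\cap B\cap\Gamma_{\le\Delta}$, where $A=(G_1)_{\le\Delta}$ and $B=(G_2)_{\le\Delta}$.

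Since $\Delta/\delta$ is bounded, there is a constant $\alpha$ with $25\alpha\Delta\le\eta\delta/2$. Apply Theorem 3 with $\varepsilon/2$ in place of $\varepsilon$, so that the seed probability is $n^{\varepsilon/2-a}=n^{\varepsilon-1}$. We obtain a set of constant width that covers all but $\eta\delta n$ edges of $F$. □

## 6 Naming Phase

In this section $\xi$ is a small constant. We let $P$ be a set of constant width $k$ that covers all but $\xi\delta n$ edges of $F$, computed as in Sect. 5.4. By Lemma 5 we may assume $\mathrm{amb}(P)\le\xi\delta n$.

### 6.1 Naming Edges

Consider the $(G_1,G_2)$-links of $P$. There are $\mathcal O(\delta n)$ of them. Let $E_1$ and $E_2$ be the sets of edges of $G_1$ and $G_2$ over which some link lies. For $c\in E_2$ and $e\in E_1$, let $n_{ce}$ be the number of links over both. Call $U\subseteq E_1$ *consistent* if $\sum_{e\in U}n_{ce}\le1$ for all $c$.

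The genuine edges are nearly consistent, but we do not know which edges they are. So we compute weights that are fair to all consistent sets at once. The iteration below is that of Cover [8].

**Lemma 8** *In time $n^{1+o(1)}$ one can compute $z\colon E_1\to(0,1]$ such that $\sum_en_{ce}z_e\le1$ for all $c\in E_2$, and $\sum_{e\in U}1/z_e\le(1+o(1))|E_1|$ for all consistent $U$.*

*Proof* Start with $\lambda^1_c=|E_1|/|E_2|$. For $i=1,\dots,s:=\lceil\ln^2n\rceil$, put
$$z_e^i=\Big(\sum_cn_{ce}\lambda_c^i\Big)^{-1},\qquad\lambda_c^{i+1}=\lambda_c^i\sum_en_{ce}z_e^i .$$
Then $\sum_c\lambda^i_c=|E_1|$ for all $i$. Hence every consistent $U$ satisfies
$$\sum_{e\in U}1/z_e^i=\sum_c\lambda_c^i\sum_{e\in U}n_{ce}\le|E_1|.$$
Let $z_e=n^{-2/s}\prod_i(z_e^i)^{1/s}$. The second claim follows from the inequality of arithmetic and geometric means, as $n^{2/s}=1+o(1)$. By Hölder's inequality,
$$\sum_en_{ce}z_e\le n^{-2/s}\prod_i\Big(\sum_en_{ce}z_e^i\Big)^{1/s}=n^{-2/s}\big(\lambda_c^{s+1}/\lambda_c^1\big)^{1/s}\le1,$$
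because $\lambda_c^{s+1}/\lambda_c^1\le|E_2|\le n^2$. This also gives $z_e\le1$. □

*Proof of Theorem 1(b)* Each $c\in E_2$ independently selects at most one of its links, where a link over $e$ is selected with probability $z_e$. The selected link names the endpoints of $c$.

Let $U$ consist of the genuine edges $e\in E_1$ with $n_{ce}=0$ for all ambiguous $c$. This set is consistent, and it misses at most $\mathrm{amb}(P)$ genuine edges of $E_1$. So $|E_1|\le|U|+f+\xi\delta n$.

Let $F'$ be the set of covered edges of $F$ that lie in $U$. Then $|F'|\ge|F|-2\xi\delta n$. Since $1/z_e\ge1$ on $U\setminus F'$, Lemma 8 gives
$$\sum_{e\in F'}1/z_e\le|F'|+f+2\xi\delta n .$$
An edge $e\in F'$ is named correctly with probability $z_e$. By the Cauchy–Schwarz inequality, the expected number of correctly named edges in $F'$ is at least
$$\frac{|F'|^2}{|F'|+f+2\xi\delta n}\ge\frac{|F|^2}{|F|+f}-4\xi\delta n .$$
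Here we used that both partial derivatives of $(s,f)\mapsto s^2/(s+f)$ lie in $[-1,1]$. The variance is $\mathcal O(\delta n)$, so Chebyshev's inequality proves the claim with $\xi=\eta/5$. □

### 6.2 Naming Users

*Proof of Theorem 2* We may assume $\eta<1$. At most $\eta n/2$ users have degree above $4b\delta/\eta$ in $G$, and we give up on them. There is nothing to prove if $g(x)/d(x)\le\eta$. All other users have $d(x)\le M\delta$, where $M=4b/\eta^2$.

The algorithm first deletes the edges of $G_2$ whose endpoints both have degree above $M\delta$. This leaves at most $M\delta n$ edges and does not affect the neighborhoods of these users. So we may assume that $G_2$, like $G_1$, has at most $M\delta n$ edges.

Compute $P$ with $\xi=\rho\sigma\eta^3/40$. Each edge $xy$ of $G_2$ that has a $(G_1,G_2)$-link picks one, say $\{(x,u),(y,v)\}$, and casts one vote for $(x,u)$ and one for $(y,v)$. Let $q_x(u)$ be proportional to the number of votes for $(x,u)$; if there are no votes at $x$, let $q_x$ be arbitrary. Write $\mathrm{all}(x)$ for the number of votes at $x$, and $\mathrm{hit}(x)$ for the number of votes for $(x,x)$. We claim that w.h.p.
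$$\sum_x\big(\mathrm{all}(x)-\rho\sigma d(x)\big)_+\le5\xi\delta n,\qquad\sum_{x\text{ kept}}\big(\rho\sigma g(x)-\mathrm{hit}(x)\big)_+\le5\xi\delta n. \tag{9}$$

To prove this, condition on $G$ and $G_2$, where $G$ satisfies the conclusions of Lemmas 1 and 5. The graph $G_1$ is determined by one coin for each vertex and one for each edge of $G$. The difficulty is that $P$ depends on these coins. We therefore compare it with a set $P^*$ that does not, and that is used only in the analysis.

*Construction of $P^*$.* Here we count $(G,G_2)$-links. Start with $P^*=\emptyset$. As long as some set of width at most $k$ has more than $\xi\delta n$ links that are not links of $P^*$, add it to $P^*$.

After $j=\lceil M/\xi\rceil+1$ additions, $P^*$ would have width at most $k^*:=jk$ and more than $(M+\xi)\delta n$ links. This is impossible, because it has at most $|E(G_2)|+\mathrm{amb}(P^*)$ links, and Lemma 5 applies with $k^*$ in place of $k$. So the process stops earlier. At that point $P^*$ has width at most $k^*$, we have $\mathrm{amb}(P^*)\le\xi\delta n$, and all but $\xi\delta n$ links of $P$ are links of $P^*$.

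*Counting votes.* Let $(x,y)$ be an ordered edge of $G_2$. If exactly one link $\{(x,u),(y,v)\}$ of $P^*$ lies over it, let $I_{xy}$ indicate that the coins of $v$ and of $uv$ both succeed. Otherwise let $I_{xy}=0$. Put $S_x=\sum_yI_{xy}$, so that $\mathbb E[S_x]\le\rho\sigma d(x)$.

If $xy$ casts votes, then its chosen link is not a link of $P^*$, or $xy$ is ambiguous for $P^*$, or $I_{xy}=1$. Hence $\sum_x(\mathrm{all}(x)-S_x)_+\le4\xi\delta n$.

Define $S'_x$ in the same way, with the set of all true pairs in place of $P^*$. Then $\mathbb E[S_x']=\rho\sigma g(x)$, and for kept $x$ the number $S_x'$ is the degree of $x$ in $F$. An edge of $F$ that is covered by $P$ and not ambiguous for $P$ votes for true pairs. Hence $\sum_{x\text{ kept}}(S'_x-\mathrm{hit}(x))_+\le4\xi\delta n$.

*Concentration.* Let $\Phi=\sum_x|S_x-\mathbb E[S_x]|$. For fixed $x$, each $I_{xy}$ shares a coin with at most $3k^*$ of the indicators $I_{xy'}$. So $\mathrm{Var}[S_x]\le3k^*d(x)$, and for large $\delta_0$ we get
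$$\mathbb E[\Phi]\le n\sqrt{6k^*M\delta}\le\xi\delta n/2.$$
The coin of a vertex $v$ changes $\Phi$ by at most $(k^*)^2\deg_G(v)$, and the coin of an edge changes it by at most $2(k^*)^2$. By the Efron–Stein inequality, $\mathrm{Var}[\Phi]$ is at most the sum of the squares of these bounds. This sum is $o(\delta^2n^2)$ by Lemma 1(1). Thus $\Phi\le\xi\delta n$ w.h.p. The same holds for the $S_x'$, and (9) follows.

Finally, put $s=\rho\sigma\eta^2\delta/2$. By (9), at most $10\xi\delta n/s=\eta n/2$ users contribute more than $s$ to one of the two sums. Every other kept user with $g(x)\ge\eta\delta$ satisfies
$$q_x(x)\ge\frac{\rho\sigma g(x)-s}{\rho\sigma d(x)+s}\ge\frac{g(x)}{d(x)}-\frac{2s}{\rho\sigma d(x)}\ge\frac{g(x)}{d(x)}-\eta.\qquad□$$

## 7 Lower Bound

We now show that a simple adversary matches our guarantees. Fix integers $h,j\ge1$. Call the $hj\lfloor n/(2hj)\rfloor$ lightest vertices *left* and the others *right*. Let $F_0$ be the set of edges of $G$ between the two sides. Every left vertex has expected $F_0$-degree at least $\delta/(2b)$, so $|F_0|=\Theta(\delta n)$ w.h.p.

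Arrange the left vertices in arrays with columns of size $h$ and rows of size $j$. In $G_1$, join each left vertex to all $F_0$-neighbors of the vertices in its column. In $G_2$, do the same with rows. Then $F_0\subseteq F$, $|E(G_1)|\le h|F_0|$ and $|E(G_2)|\le j|F_0|$.

**Theorem 4** *Condition on $G$ with $\mathcal O(\delta n)$ edges. Consider any algorithm, of any runtime, and let each vertex be a seed with probability $o(1)$.*

1. *On the input $(G_1,G_2)$, lists of length $\ell$ contain the true names of an expected fraction of at most $\ell/(hj)+o(1)$ of the left vertices.*
2. *On the same input, the expected number of correctly named edges is at most*
$$\frac{|F|}{h}+o(\delta n)\le\frac{|F|^2}{|F|+f}+o(\delta n).$$
3. *If $G_1$ is instead a subsample as in Theorem 2, then every row satisfies $\sum_x\mathbb E[q_x(x)]\le1+o(1)$, whereas $\sum_xg(x)/d(x)\ge1$ unless the row is isolated. Both sums range over the vertices of the row.*

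*Proof* A given array contains no seed with probability $1-o(1)$. Assume that this is the case. Permutations within its rows are automorphisms of $G_2$, and permutations within its columns are automorphisms of $G_1$. Compose the two random relabelings with independent uniform permutations of these two kinds. This changes neither their distribution nor the input of the algorithm.

However, it makes the true name of each published vertex of the array uniform among the $hj$ names of the array. This proves the first claim.

Every edge of $G_2$ has a left endpoint. So in expectation at most $|E(G_2)|/(hj)+o(\delta n)\le|F|/h+o(\delta n)$ edges are named correctly. Since $|F|+f\le|E(G_1)|\le h|F|$, the second claim follows.

For the third claim we use only the permutations within the row. They assign the $j$ distributions that the algorithm outputs for the row to its $j$ users uniformly at random. Each distribution has total mass $1$, so the expected sum of the $q_x(x)$ is at most $1$. On the other hand, the vertices of the row share one neighborhood in $G_2$, and each vertex in it is a genuine neighbor of at least one of them. □

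## 8 Conclusion

We have shown that fast de-anonymization from few seeds does not depend on the noise being random. In the model studied here, any constant fraction of shared genuine edges suffices once the average degree is large enough, however the rest of the two graphs is chosen. Against an attacker who holds a random sample, a sanitizer that keeps a constant share of the users' edges can reduce their probability of being identified to $1/j$ only by making about a $1-1/j$ fraction of their published edges false. Merging groups of $j$ users already achieves this on average.

We leave two questions open. One is whether the runtime can be made quasilinear. The other is how far the polynomial bound on the edge probabilities in (2) can be relaxed, which matters for geometric network models in which almost all edges are local.
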